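# Optimal frequency selection for Markovian workloads with long deadlines: iterated logarithms and the $2\log^* D$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the energy of a real-time processor depends on the number $N$ of frequencies built between zero and its maximal speed. Jobs are released by a finite Markov chain, with positive asymptotic variance and at no more than half the maximal speed. Their hard deadlines are of order $D\to\infty$. The power function is smooth and convex, with positive curvature at the mean load. We measure the power spent above that of the mean load, in an explicit unit of order $D^{-2}$. Let $\ell$ be the $k$-th iterated logarithm of $D$, for a fixed $k\ge1$. With $2k$ frequencies, the optimal excess is asymptotic to $\ell^2$ off-line and to $4\ell^2$ on-line. With $2k+1$ frequencies, it is asymptotic to $2\ell$ and to $16\ell$. The on-line values are unchanged if each frequency change costs a time slot and a fixed amount of energy. Finally, $2\log^*D+O(1)$ frequencies are necessary and sufficient to come within a constant factor of the excess of a continuum of speeds.

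**keywords:** Energy consumption; frequency selection; real-time scheduling; switching overhead.

## 1 Introduction

Lowering the clock frequency is one of the main ways to save energy in a real-time system. With a continuum of speeds, the optimal off-line schedule is given in [15]. With a finite set, each ideal speed is replaced by its two neighbors [7]. The designer of the circuit faces an earlier question: how many frequencies should be built, and which ones? In [14] they are chosen for the worst case, and [6] gives numerical evidence that a few levels are enough. Gaujal and Thierry [4] gave the average-case formulation from which we start. They describe the application by the measure $\mu$ of the speeds that an ideal processor would use, and compute the best $N$ frequencies for $\mu$ by dynamic programming. Their program is a fixed-link shortest path problem with Monge weights, which can now be solved in almost linear time [3].

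This approach leaves several questions open. The measure $\mu$ is an input, to be found by simulation. The cost of changing frequencies is neglected. The simulated schedule may know the future, whereas an actual scheduler does not. Above all, an algorithm does not tell how the energy depends on $N$.

We answer these questions for workloads driven by a finite Markov chain, with hard deadlines of order $D\to\infty$, under assumptions (A1)–(A3) below. No schedule can spend less than the power of the mean load, and a continuum of speeds exceeds this power by $\Theta(D^{-2})$. We show that the best sets of $2,3,4,5,\dots$ frequencies exceed it by $D^{-2}$ times a quantity of order
$$(\ln D)^2,\quad \ln D,\quad (\ln\ln D)^2,\quad \ln\ln D,\quad\dots$$
For each fixed $N\ge2$ we find the exact constant and the position of the central frequencies, both off-line and on-line. The on-line optimum is reached even when frequency changes cost time and energy. The sequence reaches the order of the continuum at $N=2\log^*D+O(1)$. We also find that a set which is optimal off-line is a poor choice on-line. For $N=2$ or $3$, its on-line excess is at least $D^{-3/2-o(1)}$.

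Several ingredients have earlier versions. The order $D^{-2}$ appears in [2] under a mean delay constraint. Two control levels are known to come within logarithmic factors of the optimum in related models [8, 13]. In [9], a heavily loaded EDF queue is shown to behave like a finite buffer, and its loss formula has the form of our Proposition 3. The integral used in Propositions 1 and 2 comes from the solution of Brownian drift control for a given set of drifts [1]. For a continuum of speeds, the limit law of $\mu$ and the two benchmark constants of Theorem 2 are those found for Brownian motion in [10, 11]. Towers of exponentials are used in [12] to choose the range of a quantizer. Our contribution is the optimization over the set of frequencies, with matching lower bounds and with every deadline met.

Section 2 gives the model and the results. Section 3 bounds the energy of a given set of frequencies and computes $\mu$. Section 4 selects the frequencies, and Section 5 contains some extensions.

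## 2 Description of the model

### 2.1 The workload

Time is divided into slots, and the maximal speed is $1$. Let $(Z_t)_{t\in\mathbb Z}$ be a stationary irreducible finite Markov chain, possibly periodic. Each state carries a finite list of pairs $(w,d)$, with $w>0$ and $1\le d\le d_{\max}$. In slot $t\ge1$, each pair of $Z_t$ releases a preemptive job of size $w$, to be executed in the slots of the window $[t,t+\lceil dD\rceil]$. Both $d_{\max}$ and $D$ are integers, and we put $n=d_{\max}D$. The chain is fixed and $D\to\infty$.

Sizes, deadlines and release times may be correlated. The model includes periodic tasks with random execution times, and applications that go through phases.

Let $A_t$ be the work released in slot $t$, let $\rho=\mathbb EA_t$, and let $g(f)$ be the power at frequency $f$. We assume the following throughout.

* **(A1)** $A_t\le1/2$.
* **(A2)** $\sigma^2=\lim_T \operatorname{Var}(A_1+\dots+A_T)/T$ is positive. In particular $0<\rho<1/2$.
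* **(A3)** $g$ is nondecreasing and convex on $[0,1]$, with a Lipschitz derivative. It is $C^2$ near $\rho$, and $\gamma=g''(\rho)/2$ is positive.

Summing over the pairs of $Z_t$, define
$$B=\mathbb E\sum w\lceil dD\rceil,\qquad \eta=\frac{\sigma^2}{2B}.$$
Thus $\rho D\le B\le\rho n$ and $\eta=\Theta(1/D)$. The *reduced value* of a speed $f$ is $(f-\rho)/\eta$.

### 2.2 Construction of $\mu$

A *profile* gives the amount of work $s_t\in[0,1]$ that the processor can execute in slot $t$. For a set $S$ of slots, let $W(S)$ be the total size of the jobs whose windows lie in $S$. All deadlines can be met, and are then met by EDF, if and only if [5]
$$\sum_{t\in I}s_t\ge W(I)\quad\text{for every interval }I.\tag{1}$$
Such a profile is *feasible*.

Consider the jobs whose windows lie in $[1,T]$. Split them among the slots of their windows so as to minimize the sum of the squared loads, and call the loads $s^*_t$. This is the schedule of [15]. For every $f\ge0$ and every feasible $s$,
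$$\sum_{t\le T}(s_t-f)^+\ \ge\ \max_{S\subseteq[1,T]}\big(W(S)-f|S|\big)\ =\ \sum_{t\le T}(s^*_t-f)^+.\tag{2}$$
The inequality follows from (1). For the equality, take $S=\{t:s^*_t>f\}$. A job that is partly executed in $S$ has its whole window in $S$, since otherwise moving some of its work would lower the sum of squares.

Taking $f=1/2$ shows that $s_t^*\le1/2$. The expectation of the maximum in (2) is superadditive in $T$, so its ratio to $T$ converges. Hence the expected empirical distribution of $s^*$ converges to a probability measure $\mu$, whose mean is $\rho$. By (2), the minimal off-line energy per slot is $\int h\,d\mu$ for every continuous nondecreasing convex power function $h$. This is the measure required in [4].

### 2.3 Statement of the problem and of the results

A circuit has the frequencies $0=f_0<f_1<\dots<f_N<f_{N+1}=1$. We write $F$ for this set and $x_0<\dots<x_{N+1}$ for its reduced values, called *nodes*. For a sequence $V$, put $\langle V\rangle=\limsup_T T^{-1}\sum_{t\le T}\mathbb EV_t$. We consider three settings.

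* **Off-line.** As in [4], the circuit alternates freely between frequencies. Speed $s$ costs $h(s)$, where $h$ is the linear interpolation of $g$ on $F$. The energy rate is $\int h\,d\mu$.
* **On-line.** The circuit is the same, but $s_t$ depends only on the chain up to time $t$. The profile must be feasible on every trajectory. The energy rate is the infimum of $\langle h(s)\rangle$.
* **On-line with overhead.** In addition, the circuit uses a single frequency $f\in F$ in each slot, at cost $g(f)$. In a slot where the frequency has just changed, it executes no work and spends an extra energy $\kappa$. Here $\kappa\ge0$ is an arbitrary constant.

We write each optimal energy rate as
$$g(\rho)+\gamma\eta^2J.$$
This defines the *excesses* $J^{\rm off}(F)\le J^{\rm on}(F)\le J^{\rm ov}(F)$. Their infima over all choices of $f_1,\dots,f_N$ are $J_N^{\rm off}$, $J_N^{\rm on}$ and $J_N^{\rm ov}$. With a continuum of speeds ($h=g$), the first two settings give $J^{\rm off}_\infty$ and $J^{\rm on}_\infty$.

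Let $L_0=D$ and $L_{j+1}=\ln L_j$. The least $j$ with $L_j\le1$ is $\log^*D$.

**Theorem 1.** *Assume (A1)–(A3). Fix $N\ge2$, and let $k=\lfloor N/2\rfloor$ and $\ell=L_k$. As $D\to\infty$,*
$$\begin{aligned}
N=2k:&\qquad J_N^{\rm off}\sim\ell^2,&\qquad J_N^{\rm on}&\sim J_N^{\rm ov}\sim4\ell^2,\\
N=2k+1:&\qquad J_N^{\rm off}\sim2\ell,&\qquad J_N^{\rm on}&\sim J_N^{\rm ov}\sim16\ell .
\end{aligned}$$
*In every asymptotically optimal set, $-x_k$ and $x_{N+1-k}$ are asymptotic to $\ell$ in the off-line setting. In the on-line settings they are asymptotic to $2\ell$ if $N$ is even, and to $4\ell$ if $N$ is odd. For odd $N$, the middle node tends to $0$ in all settings.*

*If $F$ is asymptotically optimal off-line, then $J^{\rm on}(F)\ge e^{(1/2-o(1))\ell}$.*

**Theorem 2.** *Assume (A1)–(A3) and let $D\to\infty$. Then $J^{\rm off}_\infty\to2\pi^2/3$ and $J^{\rm on}_\infty\to4\pi^2$. For $N=N(D)$, the following hold.*

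1. *If $N-2\log^*D\to-\infty$, then $J_N^{\rm off}\to\infty$.*
2. *If $N-2\log^*D$ is bounded below, then $J_N^{\rm ov}$ is bounded.*
3. *If $N-2\log^*D\to+\infty$, then $J_N^{\rm off}\sim J_\infty^{\rm off}$ and $J_N^{\rm on}\sim J_\infty^{\rm on}$.*

The iterated logarithms arise as follows. In reduced values, $\mu$ has exponential tails, so a gap between nodes $0<x<x'$ costs roughly $x'e^{-x}$. Each node can therefore be about the logarithm of the next one, and no smaller. The extreme nodes are of order $D$.

## 3 Bounding the energy of a given set

Constants, including those in $O(\cdot)$, may depend on the workload, on $g$ and on $\kappa$, but not on $D$ or $F$.

### 3.1 Reduced variables

Let
$$G(x)=\frac{g(\rho+\eta x)-g(\rho)-g'(\rho)\eta x}{\gamma\eta^2}.$$
By (A3), there are constants $c_1>0$ and $C_1\ge1$ such that $G'$ is $2C_1$-Lipschitz and
$$c_1x^2\le G(x)\le C_1x^2 .$$
Moreover, $G''\to2$ uniformly on $[-\sqrt D,\sqrt D]$. Let $H$ be the linear interpolation of $G$ at the nodes. On a *cell* $[x_i,x_{i+1}]$,
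$$0\le H(x)-G(x)\le C_1(x-x_i)(x_{i+1}-x),\tag{3}$$
and $C_1$ may be replaced by $1+o(1)$ if the cell lies in $[-\sqrt D,\sqrt D]$.

Let $X_D$ be the reduced value of a speed drawn from $\mu$. Its mean is $0$, so
$$J^{\rm off}(F)=\mathbb EH(X_D)\ge H(0).\tag{4}$$

We need some standard facts on the chain. Let $\Pi$ be its transition operator. Every centered function of the state can be written as $v-\Pi v$. Do this for $A_t-\rho$, and put $r_t=\Pi v(Z_t)$ and $\xi_t=v(Z_t)-r_{t-1}$. Then
$$A_t-\rho=\xi_t+r_{t-1}-r_t,$$
where the $\xi_t$ are bounded martingale differences of variance $\sigma^2$.

Call slot $t$ *regular* if, for every state and every interval contained in $(t-n,t]$, the number of visits to that state in that interval is within $D^{3/4}$ of its mean. The same decomposition for the indicators of the states, Azuma's inequality and a union bound give, for some $c>0$ and large $D$,
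$$\mathbb P(t\text{ is irregular})\le e^{-c\sqrt D}.\tag{5}$$

Let $Y_t$ be the work released in $[1,t]$ and due after $t$. Always $Y_t\le n/2$, and $Y_t\le B+o(D)$ when $t$ is regular.

Given a sequence $s$, put
$$u_t=\frac{s_t-\rho}{\eta},\qquad Q_t=\sum_{j=1}^t(A_j-s_j),\qquad z_t=\frac{Q_t+r_t}{B}.$$
We call $Q_t$ the *backlog*. Cut time into blocks of $m=\lceil\ln D\rceil$ slots, and let $\delta=m\eta/B$. On a block $(t,t+m]$, a bar denotes the average over the block, and $\mathbb E_t$ denotes expectation given the chain up to $t$. Then
$$z_{t+m}=z_t+M-\delta\bar u,\qquad M=B^{-1}(\xi_{t+1}+\dots+\xi_{t+m}).$$

**Lemma 1.** *Let $\varphi$ be nondecreasing and Lipschitz, with primitive $\Phi$, and let $z$ be known at time $t$. Then*
$$(1-o(1))\inf\varphi'\le\delta^{-1}\mathbb E_t[\Phi(z+M)-\Phi(z)]\le(1+o(1))\sup\varphi',$$
*where the infimum and supremum are taken within distance $O(m/D)$ of $z$. If also $\varphi'\le2K(\varphi)$ for a positive $\sqrt D$-Lipschitz function $K$, then $K(\varphi)$ varies by a factor $1+o(1)$ over any distance $O(m/D)$. The errors are uniform in $\varphi$, $K$ and $z$.*

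*Proof.* We have $\mathbb E_tM=0$ and $|M|=O(m/D)$. The conditional variance of $\xi_{j+1}$ is a function of $Z_j$ with mean $\sigma^2$. Writing it as $\sigma^2+v-\Pi v$ and summing gives
$$\mathbb E_tM^2=(m\sigma^2+O(1))/B^2=2\delta(1+o(1)).$$
Taylor's formula gives the first claim. For the second, $\ln K(\varphi)$ is $2\sqrt D$-Lipschitz, and $m/\sqrt D\to0$. ∎

### 3.2 A lower bound for on-line policies

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. The following holds for all large $D$. Let $\mathcal H$ be a cost function on an interval of reduced speeds, and let $\lambda\in\mathbb R$. Let $K$ be $\sqrt D$-Lipschitz on $[P_1,P_2]$, with $0<K\le D^3$. Suppose that*
$$\lambda+px-\mathcal H(x)\le K(p)\ \text{ for all $x$ and all }p\in[P_1,P_2],\qquad\int_{P_1}^{P_2}\frac{dp}{K(p)}\ge1+\varepsilon .$$
*Then $\langle\mathcal H(u)\rangle\ge\lambda-D^{-9}$ for every on-line sequence $s$ with $0\le Q_t\le Y_t$. In particular, $J^{\rm on}(F)\ge\lambda-D^{-9}$ if $\mathcal H=H$, and $J^{\rm on}_\infty\ge\lambda-D^{-9}$ if $\mathcal H=G$.*

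*Proof.* On $[-\varepsilon/4,1+\varepsilon/4]$, let $\varphi$ solve $\varphi'=(1+\varepsilon/4)K(\varphi)$, starting from $P_1$. It stays in $[P_1,P_2]$ because $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$. Extend $\varphi$ by constants, and let $\Phi$ be a primitive.

Consider a block $(t,t+m]$ and put $\tilde z=z_t+M$. By convexity, $\Phi(z_{t+m})\ge\Phi(\tilde z)-\delta\bar u\varphi(\tilde z)$. By hypothesis, $\overline{\mathcal H(u)}-\bar u\varphi(\tilde z)\ge\lambda-K(\varphi(\tilde z))$. Hence
$$\mathbb E_t\Big[\overline{\mathcal H(u)}+\frac{\Phi(z_{t+m})-\Phi(z_t)}{\delta}\Big]\ge\lambda-\mathbb E_tK(\varphi(\tilde z))+\frac{\mathbb E_t[\Phi(\tilde z)-\Phi(z_t)]}{\delta}.$$
If $t$ is regular, then $-o(1)\le z_t\le1+o(1)$, and the right side is at least $\lambda$ by Lemma 1. Otherwise it is at least $\lambda-D^3$. Now sum over the blocks and use (5). The terms in $\Phi$ telescope, and $\Phi(z_t)$ is bounded in $t$.

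For the last statement, replace a feasible profile by the work that EDF actually executes. This does not increase the energy, and it gives $0\le Q_t\le Y_t$. The mean speed is then $\rho$, so the excess is $\langle H(u)\rangle$, or $\langle G(u)\rangle$ for the continuum. ∎

### 3.3 An on-line policy with hysteresis

Let $\mathcal H$ be a cost function with values in $[0,D^3]$ at the nodes, and let $\lambda>0$. Put
$$K_i(p)=\lambda+px_i-\mathcal H(x_i).$$
A *price system* assigns an interval $[p_i,q_i]$ to each node, reduced to one point for $i=0$ and $i=N+1$. We require that $K_i>0$ on $[p_i,q_i]$, and that the *overlaps* $\Delta_i=q_i-p_{i+1}$ be nonnegative. The *width* of node $i$ is $\omega_i=\int_{p_i}^{q_i}dp/K_i(p)$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$ and $C_2>0$. There is $c_2>0$ such that the following holds for all large $D$. Suppose that $1\le N\le\ln D$, that $|x_i|\le\sqrt D$ for $1\le i\le N$, and that some price system has $\sum\omega_i\le1-\varepsilon$.*

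*(a) Some feasible on-line profile satisfies $\langle\mathcal H(u)\rangle\le\lambda+D^{-9}$. If $\mathcal H=G$, then $J^{\rm on}(F)\le\lambda+o(1)$.*

*(b) If $\mathcal H=G$, all prices are at most $C_2D$ in absolute value, and $\sum1/\Delta_i\le c_2$, then $J^{\rm ov}(F)\le\lambda+o(1)$.*

*Proof.* We first build a virtual controller that ignores the deadlines, and then add a safeguard. In case (a) there is no overhead, and we put $\chi=0$ and read $\chi/\Delta_i$ as $0$. In case (b), $\chi$ is a constant chosen below, before $c_2$.

*The virtual controller.* Starting from $0$, lay out consecutive intervals $O_0,I_1,O_1,\dots,I_N,O_N$ on the real line, with
$$|I_i|=\frac{\omega_i}{1-\varepsilon/2},\qquad|O_i|=\frac{2\chi}{\Delta_i}+\frac2{\sqrt D}.$$
For small $c_2$, their total length is at most $1-\varepsilon/3$. Let $e_i$ be the center of $O_i$.

In mode $i$ the controller uses frequency $f_i$. It starts in mode $0$. In this proof, $Q$ and $z$ refer to the work done by this controller. At the end of a block, it moves from mode $i$ to mode $i+1$ if $z>e_i+\chi/\Delta_i$, and from mode $i+1$ to mode $i$ if $z<e_i-\chi/\Delta_i$.

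During a block, $z$ moves by $O(m/D)=o(D^{-1/2})$. By induction, every switch between $i$ and $i+1$ therefore occurs with $z\in O_i$. The backlog cannot decrease in mode $0$. In mode $N+1$ it decreases, except in a slot lost to overhead. For small $c_2$ it follows that
$$0\le Q_t\le(1-\varepsilon/4)B\ \text{ always},\qquad Q_t\le\rho D/2\ \text{ in mode }0.\tag{6}$$

*Its energy.* For $1\le i\le N$, let $\varphi_i$ equal $p_i$ to the left of $I_i$, solve $\varphi_i'=(1-\varepsilon/2)K_i(\varphi_i)$ on $I_i$, and equal $q_i$ to the right of $I_i$. Let $\varphi_0=p_0$ and $\varphi_{N+1}=p_{N+1}$. Choose primitives with $\Phi_i(e_i)=\Phi_{i+1}(e_i)$. The *potential* in mode $i$ is $\Phi_i(z)$. On $O_i$ we have $\Phi_i-\Phi_{i+1}=\Delta_i(z-e_i)$, so every switch lowers the potential by at least $\chi$.

Consider a block in mode $i$ with no lost slot. There is $\zeta$ between $z_t$ and $z_t-\delta x_i$ such that
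$$\Phi_i(z_t-\delta x_i)-\Phi_i(z_t)=-\delta x_i\varphi_i(\zeta).$$
By Lemma 1, adding $M$ raises the expected potential by at most $\delta K_i(\varphi_i(\zeta))$. For $i=0$ and $i=N+1$ this is immediate, since $\Phi_i$ is affine. Therefore
$$\delta\,\mathcal H(x_i)+\mathbb E_t[\Phi_i(z_{t+m})-\Phi_i(z_t)]\le\delta\lambda .\tag{7}$$
In case (a), summing (7) bounds the average of $\mathcal H$ by $\lambda$. The mean speed is $\rho$ by (6).

In case (b), a lost slot shifts $z_{t+m}$ by $O(1/D)$. This changes the potential by at most a constant $C_3$, because $|\varphi_i|\le C_2D$. Multiply (7) by $\gamma\eta B=\gamma\sigma^2/2$ and sum over the blocks. If each slot in mode $i$ is charged $\gamma\eta^2G(x_i)$ and each switch is charged $\gamma\sigma^2(\chi-C_3)/2$, then the average charge per slot is at most $\gamma\eta^2\lambda$. Now
$$g(f_i)=g(\rho)+g'(\rho)(f_i-\rho)+\gamma\eta^2G(x_i).$$
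The executed work has mean $\rho$, so the linear terms contribute at most $g'(\rho)$ per switch. With $\chi=C_3+2(\kappa+g'(\rho))/(\gamma\sigma^2)$, the energy rate including overhead is at most $g(\rho)+\gamma\eta^2\lambda$.

*The safeguard.* Call slot $t$ an *alert* if some slot of $(t-n,t]$ is irregular. The actual circuit uses frequency $1$ during alerts, and the virtual frequency otherwise. The virtual controller is not affected by alerts. By (5), the average cost changes by an exponentially small amount. It remains to prove (1).

On any interval, the actual profile supplies at least the virtual work minus $4$. Indeed, the two can differ only on a maximal run of alerts together with the following slot, and each run causes a deficit of at most $2$. A run other than the first and the last one meeting the interval lies inside it and has length $n'\ge n$. There the actual supply is at least $n'-1$. The virtual work is at most $(n'+1)/2+B$, which is smaller since $B\le\rho n$ and $\rho<1/2$.

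Let $I=[t_0,t_1]$. We may assume $|I|>D$, since otherwise $W(I)=0$. Let $\tau$ be the largest integer of $[t_1-n,t_1]$ such that all slots of $(t_1-n,\tau]$ are regular. Then all slots of $(\tau,t_1]$ are alerts. If $\tau<t_0$, the supply on $I$ is at least $|I|-1\ge|I|/2\ge W(I)$.

Otherwise, let $A$ be the work released in $[t_0,\tau]$, and let $U$ be the part of it that is due after $t_1$. Then
$$\sum_{t\in I}s_t\ge A-(Q_\tau-Q_{t_0-1})+(t_1-\tau)-5,\qquad W(I)\le A-U+\frac{t_1-\tau}2 .$$
The jobs counted in $U$ are released in $(t_1-n,\tau]$. If this interval is not empty, then $\tau$ is regular and the interval lies in $(\tau-n,\tau]$. A pair $(w,d)$ contributes to $U$ over an interval of at least $\min(|I|,\lceil dD\rceil)-(t_1-\tau)$ release times. Since $\rho\le1/2$, we obtain
$$\sum_{t\in I}s_t-W(I)\ge\mathbb E\sum w\min(|I|,\lceil dD\rceil)-(Q_\tau-Q_{t_0-1})-o(D).\tag{8}$$
If $|I|\ge n$, the expectation equals $B$, and the right side is positive by (6).

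If $D<|I|<n$, the expectation is at least $\rho D$, the slot $\tau$ is regular, and $[t_0,\tau]\subseteq(\tau-n,\tau]$. Let $t'$ be the last slot of $[t_0,\tau]$ in mode $0$, or $t_0-1$ if there is none. On $(t',\tau]$, the virtual frequency is at least $\rho-\eta\sqrt D$, at most $n/m+1$ slots are lost, and the released work is at most $\rho(\tau-t')+o(D)$. Thus $Q_\tau\le Q_{t'}+o(D)$. By (6), $Q_\tau-Q_{t_0-1}\le\rho D/2+o(D)$, and the right side of (8) is again positive. ∎

### 3.4 Computing $\mu$

Put $\psi_\theta(x)=x/(e^{\theta x}-1)$, with $\psi_\theta(0)=1/\theta$, and let $\psi=\psi_1$. Note that $\psi_\theta>0$ and $\psi_\theta(-x)=\psi_\theta(x)+x$.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. For all large $D$, all $|x|\le\sqrt D$ and both signs,*
$$\psi_{1+\varepsilon}(x)-D^{-9}\le\mathbb E(\pm X_D-x)^+\le\psi_{1-\varepsilon}(x)+D^{-9}.$$
*Consequently, $X_D$ converges in law to the sum $X$ of two independent standard logistic variables. Moreover, $\mathbb E|X_D|\to2$ and $J^{\rm off}_\infty=\mathbb EG(X_D)\to2\pi^2/3$.*

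*Proof.* Since $\mathbb EX_D=0$, the bounds for $-X_D$ at $x$ follow from those for $X_D$ at $-x$. Let $f=\rho+\eta x$ and $\mathcal H(u)=(u-x)^+$. For $\lambda=\psi_\theta(x)$, the function $K(p)=\lambda+px$ is positive on $[0,1]$, and $\int_0^1dp/K(p)=\theta$.

For the upper bound, take $\theta=1-\varepsilon$, $N=1$, $x_1=x$, and the price system $\{0\},[0,1],\{1\}$. Apply Proposition 2(a), and then (2).

For the lower bound, let $s^\circ$ be the on-line sequence whose backlog is
$$Q^\circ_t=\min\big((Q^\circ_{t-1}+A_t-f)^+,\,Y_t\big).$$
For any sequence with $0\le Q_t\le Y_t$, the quantity $V_t=\sum_{j\le t}(s_j-f)^+$ satisfies
$$Q_t+V_t\ge\max(V_{t-1},\,Q_{t-1}+V_{t-1}+A_t-f),\qquad V_t\ge\max(V_{t-1},\,Q_t+V_t-Y_t).$$
Both relations are equalities for $s^\circ$. By induction, $s^\circ$ minimizes both $Q_t+V_t$ and $V_t$ among all such sequences, on-line or not. The first $T$ slots of the schedule $s^*$ for the horizon $T+n$ form such a sequence. Hence $\mathbb E(X_D-x)^+\ge\langle\mathcal H(u^\circ)\rangle$. Now apply Proposition 1 with $\theta=1+\varepsilon$.

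The convex functions $\mathbb E(X_D-x)^+$ thus converge to $\psi(x)$, and
$$\mathbb E(X-x)^+=\int_{\mathbb R}\frac{dv}{(1+e^v)(1+e^{x-v})}=\psi(x).$$
Their derivatives converge too, which is convergence in law. Also $\mathbb E|X_D|=2\mathbb EX_D^+\to2$.

Finally, $|X_D|=O(D)$, and $\mathbb E(\pm X_D-x)^+\le2D^{-9}$ for $x\ge\sqrt D$. So for each $R>0$,
$$\mathbb E\big[((\pm X_D-R)^+)^2\big]=2\int_R^\infty\mathbb E(\pm X_D-x)^+dx\le2\int_R^\infty\psi_{1/2}+o(1).$$
The variables $X_D^2$ are therefore uniformly integrable, and $\mathbb EG(X_D)\to\mathbb EX^2=2\pi^2/3$. ∎

## 4 Selecting the frequencies

From now on, price systems refer to $\mathcal H=G$. If $x_i>0$ and $K_i(p_i)\ge1$, direct integration gives
$$\omega_i\le\frac{\ln(1+(q_i-p_i)x_i)}{x_i}.\tag{9}$$
We describe constructions on the positive side only. The negative side is treated in the same way.

### 4.1 The outer frequencies

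Let $R_j=L_jL_{j+1}$. For large $D$, $R_0$ exceeds both $|x_0|$ and $x_{N+1}$. The *ladder of height $k$* is $\{\pm R_1,\dots,\pm R_k\}$, and it is empty if $k=0$.

Consider a set whose outermost nodes, apart from $x_0$ and $x_{N+1}$, form this ladder. Give the interval $[C_1x_i,\,2C_1x_{i+1}]$ to each positive ladder node $x_i$, and the price $C_1x_{N+1}$ to $x_{N+1}$. All these prices are $O(D)$.

**Lemma 2.** *Let $\lambda\ge1$, and let $D$ and $L_{k+1}$ be large. Then $K_i\ge1$ on these intervals. The following quantities are $O(1/L_{k+1})$, uniformly in $k$:*

* *the total width of the ladder nodes;*
* *the sum of the inverse overlaps between these nodes and their outer neighbors;*
* *the contribution to $\mathbb E(H-G)(X_D)$ of the cells between these nodes and their outer neighbors.*

*Proof.* Since $G(x)\le C_1x^2$, we have $K_i\ge\lambda$. Let $x_i=R_j$, so that $R_j<x_{i+1}\le R_{j-1}=L_je^{L_j}$. By (9), $\omega_i\le2L_j/R_j=2/L_{j+1}$. The overlap with the next node is $C_1x_{i+1}\ge L_{j+1}$. By (3) and Proposition 3, the cell $[x_i,x_{i+1}]$ contributes at most
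$$C_1L_je^{L_j}\big(\psi_{1/2}(L_jL_{j+1})+D^{-9}\big)=O(1/L_{j+1}).$$
Since $L_j\ge2L_{j+1}$, the sums over $j\le k$ are $O(1/L_{k+1})$. ∎

### 4.2 The upper bounds of Theorem 1

Fix $\varepsilon\in(0,1)$. Take the ladder of height $k-1$, add two nodes $\pm b$ with $b=\Theta(\ell)$, and add $0$ if $N$ is odd. The outer neighbor $b'$ of $b$ tends to infinity and is at most $R_{k-1}=\ell e^\ell$. All the quantities of Lemma 2 are $O(1/\ell)$.

*Off-line.* Take $b=(1+\varepsilon)\ell$. The cell $[b,b']$ contributes at most
$$C_1\ell e^\ell\big(\psi_{1-\varepsilon/2}(b)+D^{-9}\big)$$
to $\mathbb E(H-G)(X_D)$. This tends to $0$, because $(1-\varepsilon/2)(1+\varepsilon)>1$. On $[-b,b]$, inequality (3) bounds $H-G$ by $(1+o(1))b^2$ if $N$ is even, and by $(1+o(1))b|x|$ if $N$ is odd. By Proposition 3, $J^{\rm off}(F)$ is at most $(1+o(1))b^2$ in the first case and $(2+o(1))b$ in the second.

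*On-line with overhead, $N$ even.* Take $b=2(1+\varepsilon)\ell$ and $\lambda=(1+\varepsilon)b^2$. Give the interval $[-\varepsilon b/2,\,2C_1b']$ to $b$. At its left end, $K_i=(\varepsilon/2-o(1))b^2\ge1$. By (9), the width of $b$ is at most $(\ell+O(\ln\ell))/b$. The total width is therefore at most $1/(1+\varepsilon)+o(1)$. The new overlaps, $\varepsilon b$ and $C_1b'$, tend to infinity. Proposition 2(b) gives
$$J^{\rm ov}(F)\le4(1+\varepsilon)^3\ell^2+o(1).\tag{10}$$

*On-line with overhead, $N$ odd.* Take $b=4\ell$ and $\lambda=16(1+3\varepsilon)\ell$. Give the interval $[(1+\varepsilon)b,\,2C_1b']$ to $b$. There $K_i\ge\lambda$, so the width of $b$ is at most $1/4+o(1)$. Give the interval $[-(1+2\varepsilon)b,\,(1+2\varepsilon)b]$ to the node $0$. There $K_i=\lambda$, so the width is $(1+2\varepsilon)/(2+6\varepsilon)<1/2$. The new overlaps are again $\varepsilon b$ and $C_1b'$. Hence
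$$J^{\rm ov}(F)\le16(1+3\varepsilon)\ell+o(1).$$

Letting $\varepsilon\to0$ proves the upper bounds.

### 4.3 The lower bounds of Theorem 1

**Lemma 3.** *There is a constant $C$ such that, for each $\varepsilon\in(0,1)$ and all large $D$, the following holds. If $R\ge\max(1,J^{\rm off}(F))$ and $x_{i+1}>0$, then*
$$x_{i+1}\le CR\,e^{(1+\varepsilon)x_i^+}.$$
*The symmetric statement holds on the negative side.*

*Proof.* Let $v=x_i^+$. If $v>\ln D$, use $x_{i+1}=O(D)$. Suppose that $v\le\ln D$. The function $H$ is at least $c_1$ times the interpolation of $x^2$ at the nodes. On $[v,x_{i+1}]$, that interpolation is
$$x^2+(x-x_i)(x_{i+1}-x)\ge x_{i+1}(x-v).$$
Beyond $x_{i+1}$, it is at least $x^2\ge x_{i+1}(x-v)$. Thus $H(x)\ge c_1x_{i+1}(x-v)^+$ everywhere. Since $\psi_\theta(v)\ge e^{-\theta v}/\theta$, equation (4) and Proposition 3 give $R\ge c_1x_{i+1}e^{-(1+\varepsilon)v}/3$. ∎

*The shape of a good set.* By Section 4.2 and $J^{\rm off}\le J^{\rm on}\le J^{\rm ov}$, we need only consider sequences of sets with $J^{\rm off}(F)=O(\ell^2)$ if $N$ is even, and $J^{\rm off}(F)=O(\ell)$ if $N$ is odd. Start from $x_{N+1}=\Theta(D)$ and apply Lemma 3 repeatedly. Since $\ln R=O(L_{k+1})$, we get
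$$x_{N+1-j}\ge(1-o(1))L_j,\qquad -x_j\ge(1-o(1))L_j\qquad(1\le j\le k).\tag{11}$$

Put $a=-x_k$ and $b=x_{N+1-k}$. If $N$ is even, then $H(0)\ge c_1ab$, so $a,b=O(\ell)$ by (4) and (11). If $N$ is odd, then $H(0)\ge c_1\min(a,b)|x_{k+1}|$. Hence $x_{k+1}=O(1)$, and Lemma 3 gives $a,b=O(\ell)$ again. It is therefore enough to argue along subsequences on which
$$a/\ell\to\alpha\ge1,\qquad b/\ell\to\beta\ge1,\qquad\text{and }x_{k+1}\to y\text{ if $N$ is odd.}$$

*Off-line.* If $N$ is even, then
$$J^{\rm off}(F)\ge H(0)=(\alpha\beta+o(1))\ell^2.\tag{12}$$
The coefficient $\alpha\beta$ is at least $1$, with equality only if $\alpha=\beta=1$.

If $N$ is odd, then $H(x)/\ell\to\alpha(y-x)^++\beta(x-y)^+$ locally uniformly. Since $H\ge0$, Proposition 3 gives
$$\liminf J^{\rm off}(F)/\ell\ge\alpha\psi(-y)+\beta\psi(y)\ge y\coth(y/2)\ge2.$$
Equality requires $\alpha=\beta=1$ and $y=0$.

*On-line, a first bound.* Let $b'$ be the outer neighbor of $b$. The slope of $H$ on $[b,b']$ is at least $G(b')/b'\ge c_1b'$. By (11), or by $b'=\Theta(D)$ if $k=1$, this is at least $P=ce^\ell$ for a constant $c>0$. The same holds on the negative side. Therefore
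$$\text{for }|p|\le P,\ \text{ the maximum of }px-H(x)\text{ is attained at a node of }[-a,b].\tag{13}$$

Let $0<\theta<1$ and $\lambda=e^{\theta\ell}$. By (13), we may use $K(p)=\lambda+\max(bp,-ap)$ on $[-P,P]$ in Proposition 1. We have
$$\int_{-P}^P\frac{dp}{K(p)}=\frac{\ln(1+aP/\lambda)}a+\frac{\ln(1+bP/\lambda)}b\longrightarrow(1-\theta)S,\qquad S=\frac1\alpha+\frac1\beta .$$
Thus $J^{\rm on}(F)\ge e^{\theta\ell}-o(1)$ whenever $(1-\theta)S>1$. A set that is asymptotically optimal off-line has $S=2$. This proves the last assertion of Theorem 1.

*On-line, $N$ even.* If $J^{\rm on}(F)=O(\ell^2)$, the first bound forces $S\le1$. Then $\alpha\beta\ge4$, with equality only if $\alpha=\beta=2$. We conclude by (12).

*On-line, $N$ odd.* Suppose that $J^{\rm on}(F)/\ell\to\Lambda^*$, and fix $\Lambda>\Lambda^*$. Put $\lambda=\Lambda\ell$ and, on $[-P,P]$,
$$K(p)=\lambda+\max\{px-G(x):x\in\{-a,x_{k+1},b\}\}.$$
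By (13) and (4), $K(p)=\lambda+\max_x(px-H(x))\ge\lambda-H(0)>0$. Also $H(0)/\ell\to\max(\alpha y,-\beta y)\le\Lambda^*$. So the numbers $u=\Lambda-\alpha y$ and $v=\Lambda+\beta y$ are positive.

For $-\alpha<p<\beta$ we have $K(\ell p)/\ell\to\Lambda+py$, because the terms of $-a$ and $b$ in the maximum are negative and of order $\ell^2$. On $[\beta\ell,P]$ we have $K(p)\le\lambda+bp$. The integral of $1/K$ over that range is thus at least
$$\frac1b\ln\frac{\lambda+bP}{\lambda+b\beta\ell}\longrightarrow\frac1\beta .$$
Likewise, $[-P,-\alpha\ell]$ contributes at least $1/\alpha-o(1)$. Since $\Lambda>\Lambda^*$, Proposition 1 and Fatou's lemma give
$$I+S\le1,\qquad\text{where }I=\int_{-\alpha}^\beta\frac{dp}{\Lambda+py}.\tag{14}$$

Let $r=\ln(v/u)$. Then $I=(\alpha+\beta)r/(v-u)$ and $\Lambda S=u/\alpha+v/\beta$. The Cauchy–Schwarz inequality yields
$$\Lambda IS\ge\frac{r(\sqrt u+\sqrt v)^2}{v-u}=r\coth\frac r4\ge4,$$
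where the expressions are extended by continuity if $y=0$. But (14) implies $IS\le1/4$. Hence $\Lambda\ge16$, and so $\Lambda^*\ge16$.

If $\Lambda^*=16$, let $\Lambda$ decrease to $16$. Then $r\to0$, which forces $y=0$. Now (14) becomes $(\alpha+\beta)/16+1/\alpha+1/\beta\le1$, whose only positive solution is $\alpha=\beta=4$. This completes the proof of Theorem 1. ∎

### 4.4 The number of frequencies

We now prove Theorem 2. The limit of $J_\infty^{\rm off}$ was found in Proposition 3.

*Part 1.* Suppose that $J^{\rm off}(F)$ is at most a constant $R\ge1$. Put $v_i=4x_i^++C'$, where $C'$ is a large constant depending on $R$. Lemma 3 gives $v_{i+1}\le e^{v_i}$. At the last nonpositive node $v_i=C'$, whereas $v_{N+1}=\Theta(D)$. So at least $\log^*D-O(1)$ nodes lie in $(0,\sqrt D]$. The same is true of $[-\sqrt D,0)$. Hence $N\ge2\log^*D-O(1)$.

*Part 2.* Take $\varepsilon=1/2$ in the construction leading to (10). Its estimates are uniform in $k$, and only require $D$ and $\ell=L_k$ to exceed certain constants. Let $k=\log^*D-j$, where $j$ is a constant so large that $2k\le N$ and that $L_k$ is large enough. Then $L_k$ is at most a tower of exponentials of height $j$, so the right side of (10) is bounded. Additional frequencies cannot increase the energy.

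*Part 3.* Fix a large constant $R$ and choose $k$ with $R\le L_{k+1}<e^R$. Take the ladder of height $k$, and add a grid of mesh at most $1/R$ on $[-R_k,R_k]$. This interval is bounded in terms of $R$, so the set has at most $2\log^*D+O_R(1)$ frequencies. By (3) and Lemma 2,
$$J^{\rm off}(F)\le J_\infty^{\rm off}+O(1/R).$$
Since $R$ is arbitrary, the off-line claim follows.

Now fix $\lambda>4\pi^2$. Give the interval $[x_{i-1}+x_i,\,x_i+x_{i+1}]$ to each node strictly between $-R_k$ and $R_k$. On this interval,
$$K_i(p)=\lambda+p^2/4-(p/2-x_i)^2+o(1)\ge\lambda-1/R+p^2/4 .$$
For the node $x_i=R_k$, replace the left end of its ladder interval by $x_{i-1}+x_i$. There $K_i=\lambda+x_{i-1}x_i+o(1)\ge1$, so the bound on its width in Lemma 2 is unchanged. The total width is at most
$$\int_{\mathbb R}\frac{dp}{\lambda-1/R+p^2/4}+O(1/R)=\frac{2\pi}{\sqrt{\lambda-1/R}}+O(1/R).$$
This is less than $1$ for large $R$. Proposition 2(a) gives $\limsup J_N^{\rm on}\le4\pi^2$.

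Conversely, let $0<\lambda<\lambda'<4\pi^2$ and $K(p)=\lambda'+p^2/4$. Choose a constant $P$ with $\int_{-P}^Pdp/K>1$. Since $G\ge c_1x^2$ and $G\to x^2$ locally uniformly, $\max_x(px-G(x))\to p^2/4$ uniformly on $[-P,P]$. Proposition 1 applies and gives $\liminf J_\infty^{\rm on}\ge4\pi^2$. As $J_\infty^{\rm on}\le J_N^{\rm on}$, both tend to $4\pi^2$. ∎

## 5 Some extensions

### 5.1 A single frequency

For $N=1$, all three optimal excesses are $\Theta(D)$. The lower bound is Lemma 3, applied on a side of $0$ that contains no interior node. For the upper bound, take $x_1=0$ with the price system $\{C_1x_0\}$, $[2C_1x_0,2C_1x_2]$, $\{C_1x_2\}$, and let $\lambda=4C_1(x_2-x_0)$. The width is $1/2$, and Proposition 2(b) applies.

### 5.2 The non convex case

Static leakage makes $g$ non convex [4]. Let $\hat g$ be its lower convex hull. Suppose that $\hat g$ satisfies (A3) and coincides with $g$ at $0$, at $1$ and near $\rho$. Then Theorems 1 and 2 hold for $g$, provided the circuit without overhead may alternate between any of its frequencies. The lower bounds carry over because $g\ge\hat g$. The upper bounds carry over because our sets contain only $0$, $1$ and frequencies tending to $\rho$.

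### 5.3 Several applications

Suppose that the circuit must run any one of $r$ fixed workloads, each satisfying (A1)–(A3), with distinct mean loads. Then $2r\log^*D+O(1)$ frequencies are necessary and sufficient to keep all $r$ excesses bounded, in each of the three settings. The union of the $r$ sets of Section 4.4 is sufficient. For necessity, the proof of Part 1 finds $2\log^*D-O(1)$ frequencies within $O(D^{-1/2})$ of each mean load, and these neighborhoods are disjoint for large $D$.

### 5.4 Further questions

Our results are asymptotic, and they concern the excess over $g(\rho)$ rather than the total power. Iterated logarithms grow so slowly that, for $N\ge4$, Theorem 1 describes the structure of the optimum more than its value at realistic deadlines. The proofs need a known workload, bounded arrivals, and deadlines that are all of the same order. We do not treat heavy-tailed sizes or mixtures of short and long deadlines. We have also not determined the exact off-line constants in the presence of overhead.

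## 6 Conclusion

For Markovian workloads with long hard deadlines, under (A1)–(A3), each additional pair of frequencies adds one logarithm to the expression of the optimal excess energy. About $2\log^*D$ frequencies bring this excess to the order of a continuum of speeds. For each fixed $N\ge2$, a constant switching overhead does not affect the on-line optimum to first order. Ignorance of the future does affect it. The central frequencies must then be spread two or four times wider than the measure $\mu$ suggests.
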